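\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\po}{p_{\mathrm{o}}}
\newcommand{\pn}{p_{\mathrm{n}}}
\newcommand{\muo}{\mu_{\mathrm{o}}}
\newcommand{\mun}{\mu_{\mathrm{n}}}
\newcommand{\mo}{m_{\mathrm{o}}}
\newcommand{\mn}{m_{\mathrm{n}}}
\newcommand{\ro}{r_{\mathrm{o}}}
\newcommand{\so}{s_{\mathrm{o}}}
\newcommand{\LS}{L_{\mathrm{SFT}}}
\newcommand{\LR}{L_{\mathrm{RL}}}

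\title{A Short Proof of the Forward/Reverse-KL\\ Characterization of Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{bk2026} showed that the two directions of the KL divergence forget differently in a mixture of two Gaussians. Forward-KL training on new data sends the old weight to zero. Reverse-KL training is minimized at the target, exerts an exponentially small force on a correct old mean, and converges locally at an exponential rate. We give a short, self-contained proof of these statements, with the same constants, by applying Bayes' rule in two ways. For forward-KL, it turns the logit gradient into a variance, so no convexity argument is needed. For reverse-KL, it writes the log-density as a Gaussian term minus a log-sigmoid, from which the smoothness, the drift formula and the overlap bounds can be read. The argument also gives the exact $t^{-1/2}$ asymptotics of the collapsing weight and removes a hypothesis from the convergence theorem.
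\end{abstract}

\section{Introduction}

A generative model that is post-trained on a new task can lose behavior it had before, and the loss depends on the training objective. \citet{chen2025} observed that on-policy reinforcement learning (RL) forgets less than supervised fine-tuning (SFT), and illustrated the gap with a mixture of one old and one new mode. \citet{bk2026}, henceforth BK, turned this illustration into theorems. Their proofs use a separate calculation for nearly every conclusion, which suggests a question:
\begin{center}
\emph{Can the contrast between the two objectives\\ be read directly from Bayes' rule?}
\end{center}

We show that it can. In the model, the old and new behaviors are Gaussian densities $\po$ and $\pn$ with a common covariance and Mahalanobis separation $\delta>0$. The target is $p_\alpha=\alpha\po+(1-\alpha)\pn$. The learner $q$ is a two-component mixture with old weight $\beta$ and means $\mo,\mn$. It can forget in two ways:
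\begin{itemize}
\item[(i)] \emph{Mass Forgetting}: the objective is minimized at $\beta=0$, although both components are correct.
\item[(ii)] \emph{Old-Component Drift}: the objective pushes a correct old mean out of place.
\end{itemize}

The first main result of BK, their Theorem~2.1, says that the SFT objective $\KL(\pn\|q)$ causes mass forgetting. They prove that the loss is positive by Jensen's inequality, prove that it is increasing from its second derivative and its slope at $\beta=0$, and then compute the logit gradient separately. We keep only the last step. The logit gradient is a positive multiple of a variance, and the other conclusions follow from its sign.

The second main result, their Theorems~2.2--2.4, says that the RL objective $\KL(q\|p_\alpha)$ is consistent, causes little drift, and satisfies a local Polyak--\L{}ojasiewicz (PL) inequality. Here we factor the old Gaussian out of the mixture. What remains is the reciprocal of a sigmoid of an affine function, and elementary properties of the sigmoid do most of the work. We prove all four theorems in full and keep their numbering. Table~\ref{tab:compare} compares the arguments. BK's further results on replay, on particular algorithms, and on other model families are not our subject.

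\begin{table}[t]
\centering
\small
\def\arraystretch{1.3}
\begin{tabular}{|p{0.18\textwidth}|p{0.41\textwidth}|p{0.31\textwidth}|}
\hline
Conclusion & Steps in BK & Steps here\\
\hline\hline
Mass forgetting & Strict Jensen; first and second derivatives in $\beta$; slope at $\beta=0$; logit gradient & Logit gradient, written as a variance\\
\hline
Smoothness & Two domination arguments, with bounds on derivatives of $q$, on $1/q$, and on $\log(q/p_\alpha)$ & One domination argument: the log-sigmoid has bounded derivatives\\
\hline
Drift formula & Stein's identity; computation and subtraction of two mixture scores & Shift of variable; derivative of the log-sigmoid\\
\hline
Positive Hessian & Score vector; comparison of responsibilities; evaluation at two test points & An exponential is not affine\\
\hline
Convergence & Trapping in a sublevel set; passage from loss to distance & The distance itself decreases\\
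\hline
\end{tabular}
\caption{Ingredients of the two proofs. The first-variation formula and the inequality behind the overlap bounds are common to both.}
\label{tab:compare}
\end{table}

\paragraph{Two By-products.} Under forward-KL gradient flow, the old weight satisfies $\beta(t)\sim(2(e^{\delta^2}-1)t)^{-1/2}$. Under reverse-KL gradient flow, exponential convergence holds from every point of BK's ball, without their additional assumption that the initial loss is small.

\subsection{Intuition via the Variance of the Posterior}

New data should, on average, lower the posterior probability of the old mode below its prior value. The next lemma computes the size of this drop and identifies it with the SFT gradient. It needs no Gaussian assumption. Write $\sigma(x)=1/(1+e^{-x})$.

\begin{lemma}[The Logit Gradient is a Variance]\label{lem:variance}
Let $\po,\pn$ be densities of distinct distributions, and discard the set where both vanish. Put
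\[
q_\beta:=\beta\po+(1-\beta)\pn,\qquad
\ro:=\frac{\beta\po}{q_\beta},\qquad
\LS(\beta):=\KL(\pn\|q_\beta).
\]
Then $\phi\mapsto\LS(\sigma(\phi))$ is continuously differentiable on $\R$, and with $\beta=\sigma(\phi)$,
\begin{equation}\label{eq:variance}
\frac{d}{d\phi}\LS(\sigma(\phi))
=\beta-\E_{\pn}[\ro]
=\frac{\Var_{q_\beta}(\ro)}{1-\beta}>0.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
The loss is finite because $q_\beta\ge(1-\beta)\pn$. The function
\[
\partial_\phi\log q_\beta=\frac{\beta(1-\beta)(\po-\pn)}{q_\beta}=\ro-\beta
\]
takes values in $[-1,1]$, so bounded convergence gives the first equality and the continuity of the derivative. By Bayes' rule, $(1-\beta)\pn=(1-\ro)q_\beta$ and $\E_{q_\beta}[\ro]=\beta$. Hence
\[
(1-\beta)\,\E_{\pn}[\beta-\ro]=\E_{q_\beta}\big[(1-\ro)(\beta-\ro)\big]=\Var_{q_\beta}(\ro).
\]
The variance is positive because $\ro\neq\beta$ wherever $\po\neq\pn$.
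\end{proof}

\begin{remark}[Disjoint Supports]
If the modes do not overlap, $\ro$ is a Bernoulli$(\beta)$ variable under $q_\beta$, and the gradient equals $\beta$. Overlap lowers the variance and so slows the collapse, but it cannot change the sign of the gradient.
\end{remark}

\subsection{Related Works}

The closest work is BK, to whom the four theorems are due, and we know of no other proof of them in full. Their Appendices~C and~E contain variants that obtain monotonicity from Jensen's inequality and convexity, without second derivatives. Those variants leave the gradient formula to a separate calculation. Lemma~\ref{lem:variance} shows that this calculation suffices by itself.

The principle behind Lemma~\ref{lem:variance} is classical: the posterior of a true hypothesis rises on average \citep[see, e.g.,][]{francetich2014}. Since $\Var_{q_\beta}(\ro)=(1-\beta)^2\chi^2(\pn\|q_\beta)$, identity~\eqref{eq:variance} is also a form of the known relation $\beta\LS'(\beta)=\chi^2(\pn\|q_\beta)$ for skew divergences \citep{audenaert2014,melbourne2018,nishiyama2020}. Theorem~3 of \citet{nishiyama2020} records the monotonicity of this divergence and the limit of $\LS'(\beta)/\beta$ at zero, which is the constant in our Corollary~\ref{cor:rate}.

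The reverse-KL ingredients also have precedents. \citet{soletskyi2024} express reverse-KL gradient flow for two Gaussians through sigmoids of Gaussian variables. Differentiating through the sample while freezing the log-ratio is the path derivative of \citet{roeder2017}. For a Gaussian mean it rests on the formula of \citet{bonnet1964}, which is equivalent to Stein's identity. Our overlap estimate is BK's bound by the coefficient of \citet{bhattacharyya1943}, written in logistic form. The Fisher form of the Hessian and the strong-convexity inequalities \citep{nesterov2004} are standard, and BK use them too. Our contribution is the shorter route through these ideas. None of the cited results is assumed in the proofs.

\section{Forward and Reverse-KL Objectives through Bayes' Rule}

We first put the model in logistic form and then state the four theorems. The remaining proofs are in Appendix~\ref{app:proofs}.

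\subsection{The Two-component Mixture in Logistic Form}

Fix a positive definite $\Sigma\in\R^{d\times d}$, write $\norm{x}_{\Sigma^{-1}}^2=x^\top\Sigma^{-1}x$, and let $f_m$ be the density of $\mathcal{N}(m,\Sigma)$. For $\muo\neq\mun$ and $\alpha\in(0,1)$, set
\[
\po:=f_{\muo},\qquad \pn:=f_{\mun},\qquad
p_\alpha:=\alpha\po+(1-\alpha)\pn,\qquad
\delta:=\norm{\mun-\muo}_{\Sigma^{-1}}.
\]
With $\beta=\sigma(\phi)$, the learner and its reverse-KL loss are
\[
q:=\beta f_{\mo}+(1-\beta)f_{\mn},\qquad
\LR(\beta,\mo,\mn):=\KL(q\|p_\alpha).
\]
The posterior probabilities, or \emph{responsibilities}, of the old mode are $\ro:=\beta f_{\mo}/q$ under the learner and $\so:=\alpha\po/p_\alpha$ under the target. The log-likelihood ratio of the two components is affine in $y$:
\[
\ell(y):=\log\frac{f_{\mn}(y)}{f_{\mo}(y)}
=(\mn-\mo)^\top\Sigma^{-1}\Big(y-\frac{\mo+\mn}{2}\Big).
\]
Bayes' rule therefore takes the form
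\begin{equation}\label{eq:logistic}
\ro=\sigma(\phi-\ell),\qquad
\log q=\log\sigma(\phi)+\log f_{\mo}-\log\sigma(\phi-\ell).
\end{equation}
The target is the learner with parameters $(\alpha,\muo,\mun)$, so statements about $(q,\ro)$ apply to $(p_\alpha,\so)$ as well.

\begin{lemma}[Consequences of the Logistic Form]\label{lem:logistic}
Let $D:=\norm{\mn-\mo}_{\Sigma^{-1}}$.

\medskip\noindent\textbf{(A)} The misassignment probabilities satisfy
\[
\E_{f_{\mn}}[\ro]\le\frac12\sqrt{\frac{\beta}{1-\beta}}\,e^{-D^2/8},\qquad
\E_{f_{\mo}}[1-\ro]\le\frac12\sqrt{\frac{1-\beta}{\beta}}\,e^{-D^2/8}.
\]

\noindent\textbf{(B)} $\LR$ is $C^\infty$ and may be differentiated under the integral to any order. For any first-order derivative $\partial$ in the parameters,
\begin{equation}\label{eq:variation}
\partial\LR=\int(\partial q)\log\frac{q}{p_\alpha}\,dy.
\end{equation}
\end{lemma}

\subsection{Forward-KL SFT Removes the Old Mode}

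In this subsection both means are correct, so $q=q_\beta$, and we allow $\beta\in[0,1]$.

\begin{theorem}[Mass Forgetting; BK, Theorem~2.1]\label{thm:forward}
The loss $\LS(\beta)=\KL(\pn\|q_\beta)$ has the following properties.
\begin{enumerate}
\item $\LS(0)=0<\LS(\beta)$ for all $\beta\in(0,1]$, so $0$ is its only minimizer.
\item It increases strictly on $[0,1]$.
\item Its logit gradient is $\frac{d}{d\phi}\LS(\sigma(\phi))=\beta-\E_{\pn}[\ro]$. Along the flow $\dot\phi=-\frac{d}{d\phi}\LS(\sigma(\phi))$, we have $\dot\phi<0$ and $\beta(t)\downarrow0$ as $t\to\infty$. In addition,
\begin{equation}\label{eq:forward-leak}
\dot\phi+\beta=\E_{\pn}[\ro]\le\frac12\sqrt{\frac{\beta}{1-\beta}}\,e^{-\delta^2/8}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Arbitrary Densities]
As BK note, everything except the inequality in~\eqref{eq:forward-leak} holds for any two distinct densities. Apart from that inequality, our proof uses Gaussianity only to extend strict monotonicity from $(0,1)$ to the endpoints. In general the extension follows from $0\le\LS(\beta)\le\LS(1)-\log\beta$, where the upper bound comes from $q_\beta\ge\beta\po$ and $\LS(1)$ may be infinite.
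\end{remark}

For small $\beta$, the right side of~\eqref{eq:forward-leak} exceeds $\beta$, so that bound does not determine the eventual speed of the collapse. The variance formula does.

\begin{corollary}[Speed of Collapse]\label{cor:rate}
Every trajectory in Theorem~\ref{thm:forward} satisfies $\beta(t)\sim\big(2(e^{\delta^2}-1)\,t\big)^{-1/2}$ as $t\to\infty$.
\end{corollary}

\subsection{Reverse-KL RL Keeps the Old Mode}

From now on, all quantities are evaluated at $\mo=\muo$, with $\beta\in(0,1)$ and $\mn\in\R^d$ arbitrary.

\begin{theorem}[Consistency; BK, Theorem~2.2]\label{thm:consistency}
The loss $\LR$ is continuously differentiable in $(\beta,\mn)$, with
\begin{align*}
\partial_\beta\LR&=\int(\po-f_{\mn})\log\frac{q}{p_\alpha}\,dy,\\
\nabla_{\mn}\LR&=(1-\beta)\int f_{\mn}(y)\,\Sigma^{-1}(y-\mn)\log\frac{q(y)}{p_\alpha(y)}\,dy.
\end{align*}
At $(\beta,\mn)=(\alpha,\mun)$ both derivatives vanish, and $\LR$ attains its global minimum $0$.
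\end{theorem}

The next theorem computes the force on the old mean when the other parameters need not be correct.

\begin{theorem}[Old-Component Drift; BK, Theorem~2.3]\label{thm:drift}
Let $\varepsilon_q:=\E_{\po}[1-\ro]$ and $\varepsilon_p:=\E_{\po}[1-\so]$. Then
\begin{equation}\label{eq:drift}
\nabla_{\mo}\LR(\beta,\muo,\mn)
=\beta\,\Sigma^{-1}\big(\varepsilon_q\,(\mn-\muo)-\varepsilon_p\,(\mun-\muo)\big),
\end{equation}
and
\begin{equation}\label{eq:eps}
\varepsilon_q\le\frac12\sqrt{\frac{1-\beta}{\beta}}\,e^{-\norm{\mn-\muo}_{\Sigma^{-1}}^2/8},\qquad
\varepsilon_p\le\frac12\sqrt{\frac{1-\alpha}{\alpha}}\,e^{-\delta^2/8}.
\end{equation}
In particular,
$\norm{\nabla_{\mo}\LR}\le\beta\,\norm{\Sigma^{-1}}_2\big(\varepsilon_q\norm{\mn-\muo}+\varepsilon_p\norm{\mun-\muo}\big)$.
\end{theorem}

Formula~\eqref{eq:logistic} explains why only misassignment probabilities occur. When the old mean is correct, the Gaussian factors of $q$ and $p_\alpha$ cancel. Two log-sigmoids remain, and their slopes are $1-\ro$ and $1-\so$.

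\subsubsection{Local Contraction of the Reverse-KL Flow}

Write $\theta=(\phi,\mn)$, $L(\theta)=\LR(\sigma(\phi),\muo,\mn)$ and $\theta^\star=(\log\frac{\alpha}{1-\alpha},\mun)$. Let $B_r$ be the closed Euclidean ball of radius $r$ about $\theta^\star$.

\begin{theorem}[Local PL Inequality and Convergence; BK, Theorem~2.4, strengthened]\label{thm:local}
We have $\mu_\star:=\lambda_{\min}(\nabla^2L(\theta^\star))>0$, and $\nabla^2L$ is Lipschitz on $B_{r_0}$ for each $r_0>0$. Let $L_H>0$ be any Lipschitz constant for it on that ball, in operator norm, and put $\rho:=\min\{r_0,\mu_\star/(2L_H)\}$.
\begin{enumerate}
\item Every $\theta\in B_\rho$ satisfies
\[
\nabla^2L(\theta)\succeq\frac{\mu_\star}{2}I,\qquad
L(\theta)\ge\frac{\mu_\star}{4}\norm{\theta-\theta^\star}^2,\qquad
\norm{\nabla L(\theta)}^2\ge\mu_\star L(\theta).
\]
\item A solution of $\dot\theta=-\nabla L(\theta)$ with $\theta(0)\in B_\rho$ stays in $B_\rho$, and for all $t\ge0$,
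\begin{align*}
L(\theta(t))&\le L(\theta(0))\,e^{-\mu_\star t},\\
\norm{\theta(t)-\theta^\star}&\le\norm{\theta(0)-\theta^\star}\,e^{-\mu_\star t/2}
\le\frac{2}{\sqrt{\mu_\star}}\sqrt{L(\theta(0))}\,e^{-\mu_\star t/2}.
\end{align*}
\end{enumerate}
\end{theorem}

In part~2, BK also assume $L(\theta(0))\le\mu_\star\rho^2/8$, in order to keep the trajectory inside the ball. The assumption can be dropped because the flow points inward on the whole boundary.

\section{Conclusion}

Both sides of the contrast between SFT and RL are statements about the posterior of the old mode. The forward-KL gradient is proportional to its variance, so the old weight always falls. The reverse-KL force on a correct old mean is an average of log-posterior gradients, which are small where old samples are recognized as old. The convergence theorem remains local. It would be interesting to know whether the logistic form can also describe the full basin of attraction of the target.

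\clearpage
\appendix
\begin{center}
{\Large Appendix}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:logistic}}

\begin{proof}
\textbf{(A)} We have $\sigma(x)=e^{x/2}/(2\cosh(x/2))\le\frac12e^{x/2}$, and $\ell\sim\mathcal{N}(D^2/2,D^2)$ under $f_{\mn}$. Thus
\[
\E_{f_{\mn}}[\ro]\le\tfrac12e^{\phi/2}\,\E_{f_{\mn}}[e^{-\ell/2}]
=\tfrac12e^{\phi/2}\,e^{-D^2/4+D^2/8}.
\]
Since $e^\phi=\beta/(1-\beta)$, this is the first bound. Exchanging the components gives the second.

\medskip\noindent
\textbf{(B)} Call a smooth function of $(\phi,\mo,\mn,y)$ \emph{tame} if it and each of its derivatives grow at most polynomially in $y$, locally uniformly in the parameters. Sums, products and derivatives of tame functions are tame. Because $(\log\sigma)'=1-\sigma$ and $\sigma'=\sigma(1-\sigma)$, every derivative of $\log\sigma$ of positive order is bounded. So $\log\sigma(P)$ is tame for every polynomial $P$, and~\eqref{eq:logistic} shows that $\log q$ and $\log p_\alpha$ are tame.

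As $\partial q=q\,\partial\log q$, every parameter derivative of $q$ or of $q\log(q/p_\alpha)$ is $q$ times a tame function. Also $q\le Ce^{-c\norm{y}^2}$ for some $C,c>0$, locally uniformly in the parameters. Dominated convergence therefore permits differentiation under the integral to any order. Finally, $\partial[q\log(q/p_\alpha)]=(\partial q)\log(q/p_\alpha)+\partial q$ and $\int\partial q=\partial\int q=0$, which gives~\eqref{eq:variation}. The same conclusions hold in the coordinate $\beta$, since $\sigma$ is a diffeomorphism onto $(0,1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forward}}

\begin{proof}
Since $q_\beta$ lies between $\po$ and $\pn$, we have $|\log(\pn/q_\beta)|\le|\ell|$, so $\LS$ is continuous on $[0,1]$ by dominated convergence. It vanishes at $0$, and Lemma~\ref{lem:variance} shows that its derivative is positive on $(0,1)$. This proves parts~1 and~2.

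Lemma~\ref{lem:variance} also gives the gradient formula, and shows that $-\dot\phi$ is a continuous function of $\phi$ with values in $(0,1)$. Hence $\phi(t)$ exists for all $t\ge0$ and decreases strictly. It has no finite limit, since its speed would then tend to a positive number. So $\beta(t)\downarrow0$. The bound~\eqref{eq:forward-leak} is Lemma~\ref{lem:logistic}(A) with $D=\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
By~\eqref{eq:variance}, $\dot\beta=\beta(1-\beta)\dot\phi=-\beta\,\Var_{q_\beta}(\ro)$. Therefore, as $t\to\infty$,
\[
\frac{d}{dt}\,\frac{1}{2\beta^2}
=\frac{\Var_{q_\beta}(\ro)}{\beta^2}
=\int\frac{\po^2}{q_\beta}\,dy-1
\;\longrightarrow\;\int\frac{\po^2}{\pn}\,dy-1
=\E_{\pn}[e^{-2\ell}]-1=e^{\delta^2}-1.
\]
The convergence is dominated, because $q_\beta\ge\pn/2$ once $\beta\le1/2$. Integrating in $t$ gives the claim.
\end{proof}

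\subsection{Proof of Theorem~\ref{thm:consistency}}

\begin{proof}
Apply Lemma~\ref{lem:logistic}(B) with $\partial_\beta q=\po-f_{\mn}$ and $\nabla_{\mn}q=(1-\beta)f_{\mn}\Sigma^{-1}(y-\mn)$. At $(\alpha,\mun)$ we have $q=p_\alpha$, so both derivatives vanish, as does the nonnegative loss.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}

\begin{proof}
Freeze $g:=\log(q/p_\alpha)$ at the parameters $(\beta,\muo,\mn)$. By~\eqref{eq:logistic}, $g=\log(\beta/\alpha)-\log\ro+\log\so$. Since $(\log\sigma)'=1-\sigma$,
\[
\nabla_y g=\Sigma^{-1}\big((1-\ro)(\mn-\muo)-(1-\so)(\mun-\muo)\big).
\]
Let $Z\sim\mathcal{N}(0,\Sigma)$. Then~\eqref{eq:variation} gives
\[
\nabla_{\mo}\LR
=\beta\,\nabla_m\!\int f_m\,g\,dy\,\Big|_{m=\muo}
=\beta\,\nabla_m\E[g(m+Z)]\,\Big|_{m=\muo}
=\beta\,\E_{\po}[\nabla_y g].
\]
Both exchanges of derivative and integral are valid because $\nabla_y g$ is bounded and $f_m$ has Gaussian tails. This proves~\eqref{eq:drift}, and the norm bound follows by the triangle inequality. The bounds~\eqref{eq:eps} are Lemma~\ref{lem:logistic}(A) applied to $q$ and to $p_\alpha$.
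\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
By Lemma~\ref{lem:logistic}(B), $L$ is smooth, so its Hessian is Lipschitz on every ball. Differentiate~\eqref{eq:variation} in a direction $w=(u,a)\in\R\times\R^d$. At $\theta^\star$ the logarithm vanishes, leaving
\[
w^\top\nabla^2L(\theta^\star)\,w=\int\frac{(\partial_w q)^2}{p_\alpha}\,dy,
\qquad
\partial_w q=(1-\alpha)\,\pn\big[\alpha u\,(e^{-\ell}-1)+a^\top\Sigma^{-1}(y-\mun)\big].
\]
If the integral is zero, the bracket vanishes identically, being continuous in $y$. Since $\muo\neq\mun$, the affine function $\ell$ is nonconstant, so $e^{-\ell}$ is not affine. This forces $u=0$, and then $a=0$. Thus $\mu_\star>0$.

\medskip\noindent
\textbf{Part 1.} On $B_\rho$ we have $\nabla^2L\succeq(\mu_\star-L_H\rho)I\succeq\frac{\mu_\star}{2}I$. For $\theta\in B_\rho$, put $v=\theta-\theta^\star$ and $F(s)=L(\theta^\star+sv)$. Then $F(0)=F'(0)=0$ by Theorem~\ref{thm:consistency}, and $F''\ge\frac{\mu_\star}{2}\norm{v}^2$ on $[0,1]$. Hence each of
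\begin{equation}\label{eq:radial}
L(\theta)=\int_0^1(1-s)F''(s)\,ds,
\qquad
\ip{\nabla L(\theta)}{v}-L(\theta)=\int_0^1sF''(s)\,ds
\end{equation}
is at least $\frac{\mu_\star}{4}\norm{v}^2$. The first bound is the claimed quadratic growth. The second gives
\[
\norm{\nabla L(\theta)}\,\norm{v}\ge L(\theta)+\frac{\mu_\star}{4}\norm{v}^2\ge\sqrt{\mu_\star L(\theta)}\,\norm{v}.
\]
This is the PL inequality when $v\neq0$, and the case $v=0$ is trivial.

\medskip\noindent
\textbf{Part 2.} Adding the two bounds for~\eqref{eq:radial} gives $\ip{\nabla L}{v}\ge\frac{\mu_\star}{2}\norm{v}^2$. So, while the flow is in $B_\rho$,
\[
\frac{d}{dt}\norm{v}^2=-2\ip{\nabla L}{v}\le-\mu_\star\norm{v}^2,
\qquad
\frac{d}{dt}L=-\norm{\nabla L}^2\le-\mu_\star L.
\]
The first derivative is strictly negative on the boundary sphere. The solution therefore never leaves the compact ball, and exists for all $t\ge0$. Integrating the two inequalities gives both exponential rates, and quadratic growth gives $\norm{v(0)}\le2\sqrt{L(\theta(0))/\mu_\star}$.
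\end{proof}

\end{document}
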